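# A Short Proof of the Haviv–Randhawa Theorem on Demand-Independent Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haviv and Randhawa (2014) find the price that guarantees the largest fraction of optimal revenue in an unobservable $M/M/1$ queue with unknown arrival rate. They assume bounded valuations with a nondecreasing hazard rate and a density that is nonincreasing above the congestion-free monopoly price. We give a short, self-contained proof of their theorem under the same assumptions. The proof compares two prices at one arrival rate, using the monotonicity of chord slopes of convex functions. It requires no analysis of how the optimal price or the optimal revenue varies with demand.

*Keywords:* unobservable queues; static pricing; robust optimization; convexity

## 1. Introduction

A firm that operates a congested facility often has to post its price before it knows how many customers will want service. The right price for a quiet day may be wrong for a busy one. What fraction of an informed firm's revenue can a single price guarantee?

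Haviv and Randhawa (2014, Theorem 1) answer this question for an unobservable $M/M/1$ queue, under the regularity conditions on valuations recalled in Assumption 1 below. The best price performs equally well when demand is vanishingly small and when it is arbitrarily large, and this common performance is its exact guarantee. The difficulty is to show that no intermediate level of demand is worse than both extremes.

Their route follows the informed firm as the arrival rate changes. They establish that its optimal price is unique and increasing (their Proposition 1). They show that the relative performance of a fixed price is quasi-concave in the arrival rate (their Proposition 2). They also compute limits of the optimal price and revenue (their Lemmas 1 and 2).

The contribution of this paper is a proof that needs neither proposition and takes limits only at fixed prices. We hold the arrival rate fixed and compare the posted price with an arbitrary rival price. The advantage of a higher rival is bounded by the heavy-demand limit, and that of a lower rival by the light-demand limit. Each bound is read off from a ratio of two chord slopes, and the equilibrium is never differentiated.

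The complete proof occupies §3.2 and §4.1.1, with the degenerate case of zero waiting cost in §4.1.2. Sections 4.2 and 5 adapt it to bounded arrival rates and to convex waiting costs.

## 2. Connections to Literature

Pricing in unobservable queues goes back to Littlechild (1974), Edelson and Hildebrand (1975), and Mendelson (1985); Hassin and Haviv (2003) give a survey. The response of the monopoly price to demand is delicate in such models, and Chen and Frank (2004) exhibit a setting in which the price falls as the market grows. More recently, van Eekelen et al. (2023) study maximin pricing with moment information on the arrival rate, and van Eck et al. (2024) do so with moment information on valuations. Bergquist and Elmachtoub (2023) compare static prices with prices that depend on the queue length.

The closest work is Haviv and Randhawa (2014). The theorem, the two limiting revenue curves, and the final step of intersecting their normalizations are theirs. Our contribution is the proof of Proposition 1 below, which replaces their two propositions. This comparison refers to the chain of results in their article, as we have not examined its electronic companion. We know of no other proof of the theorem.

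We also borrow three standard ideas, although we invoke no theorem about them. Treating a charge as a wedge between demand and supply curves comes from the theory of tax incidence (see Weyl and Fabinger 2013). Comparing objectives through the monotonicity of their ratio is familiar from monotone comparative statics (see Milgrom and Shannon 1994). Bounding demand by an equal-revenue hyperbola is common in mechanism design (see, e.g., Hartline and Roughgarden 2009).

## 3. Framework

### 3.1. Model

Potential customers arrive at rate $\lambda>0$ to an $M/M/1$ queue with service rate $\mu$. Their valuations are i.i.d. with support $[0,v]$, continuous density $f$, and tail function $\bar F$. In particular, $\bar F$ decreases strictly from $1$ to $0$ on $[0,v]$. Waiting costs $h>0$ per unit of time, and we write $c=h/\mu$.

When customers join at rate $\gamma<\mu$, the mean wait in queue is $W(\gamma)=\gamma/(\mu(\mu-\gamma))$. At price $p$, the equilibrium joining rate $\gamma=\gamma(\lambda,p)$ solves

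$$\gamma=\lambda\bar F\bigl(p+hW(\gamma)\bigr). \tag{1}$$

Revenue is $R(\lambda,p)=p\,\gamma(\lambda,p)$, which vanishes at $p=0$ and $p=v$. A firm that knows $\lambda$ earns $R^*(\lambda)=\sup_{q\in[0,v]}R(\lambda,q)$. A firm that does not know $\lambda$ chooses $p\in[0,v]$ to maximize its guarantee

$$J(p)=\inf_{\lambda>0}\frac{R(\lambda,p)}{R^*(\lambda)}. \tag{2}$$

Let $p_0\in(0,v)$ maximize the congestion-free revenue $R_0(p)=p\bar F(p)$, and put $M=R_0(p_0)$. The hypotheses of Haviv and Randhawa are as follows.

**Assumption 1.**

1. *The density $f$ is nonincreasing on $[p_0,v]$.*
2. *The hazard rate $f/\bar F$ is nondecreasing on $[0,v)$.*

### 3.2. Preliminary Analysis

**3.2.1. The Equilibrium.** Let $w=hW(\gamma)$ be the waiting cost. Inverting this relation gives $\gamma=g(w)$, where $g(w)=\mu w/(w+c)$ is concave and strictly increasing, with $g(0)=0$ and $g<\mu$. In terms of the full price $t$, equation (1) reads

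$$\gamma=g(w)=\lambda\bar F(t),\qquad t=p+w. \tag{3}$$

For $0<p<v$, the difference $g(w)-\lambda\bar F(p+w)$ is continuous and strictly increasing in $w$. It is negative at $w=0$ and positive at $w=v-p$. Hence (3) has a unique solution, and $p<t<v$.

Raising $p$ raises this difference, so it lowers $w$, and therefore also $\bar F(t)=g(w)/\lambda$. Thus *a higher price lowers the waiting cost $w$ and raises the full price $t$.*

**3.2.2. Limiting Cases.** Fix $p\in(0,v)$. As $\lambda\to0$, the bound $g(w)\le\lambda$ forces $w\to0$. As $\lambda\to\infty$, the bound $\bar F(t)\le\mu/\lambda$ forces $t\to v$. By (3),

$$\lim_{\lambda\to0}\frac{R(\lambda,p)}{\lambda}=R_0(p),\qquad \lim_{\lambda\to\infty}R(\lambda,p)=R_\infty(p):=p\,g(v-p). \tag{4}$$

Consider $R_0$ under Assumption 1. The hazard rate is nondecreasing and the support starts at $0$, so the hazard rate is positive on $(0,v)$. Hence $pf(p)/\bar F(p)$ is strictly increasing. Since $R_0'=\bar F\,(1-pf/\bar F)$, the maximizer $p_0$ is unique and $R_0$ is strictly decreasing on $[p_0,v]$. Moreover,

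$$p_0f(p_0)=\bar F(p_0)\le(v-p_0)f(p_0),\qquad\text{so } p_0\le v/2. \tag{5}$$

For $R_\infty$, the substitution $y=v+c-p$ gives $R_\infty(p)=\mu\,[\,v+2c-y-c(v+c)/y\,]$. This function is strictly concave, with maximizer

$$p_\infty=v+c-\sqrt{c(v+c)}\in(v/2,\,v).$$

(Haviv and Randhawa denote this number by $p^*(\infty)$. It is the limit of the optimal prices because $t\to v$ uniformly in $p$, but we do not use this fact.)

We normalize the two curves by setting

$$Z(p)=\frac{R_0(p)}{M},\qquad I(p)=\frac{R_\infty(p)}{R_\infty(p_\infty)}=\frac{p(v-p)/(v-p+c)}{v+2c-2\sqrt{c(v+c)}}.$$

By (2), $J(p)\le R(\lambda,p)/R(\lambda,q)$ for every $\lambda>0$ and $q\in(0,v)$. Taking $q=p_0$ and $\lambda\to0$ gives $J(p)\le Z(p)$. Taking $q=p_\infty$ and $\lambda\to\infty$ gives $J(p)\le I(p)$. We have proved the following.

**Lemma 1.** *Under Assumption 1, $p_0\le p_\infty$, the function $Z$ is strictly decreasing on $[p_0,v]$, the function $I$ is strictly increasing on $[0,p_\infty]$, and $J\le\min\{Z,I\}$ on $[0,v]$.*

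## 4. Performance of Demand-Independent Pricing

### 4.1. Unbounded Potential Arrival Rate

**4.1.1. Analysis.** The matching lower bound on $J(p)$ comes from comparing $p$ with each rival price $q$.

**Proposition 1.** *Under Assumption 1, for all $\lambda>0$, $p\in[p_0,v)$, and $q\in(0,v)$,*

$$\frac{R(\lambda,p)}{R(\lambda,q)}\ge\begin{cases}I(p)&\text{if } q\ge p,\\ Z(p)&\text{if } q\le p.\end{cases}$$

*Proof.* The function $\bar F$ is convex on $[p_0,v]$. Continue it to the left by a hyperbola:

$$H(r)=\begin{cases}M/r,&0<r\le p_0,\\ \bar F(r),&p_0\le r\le v.\end{cases}$$

By the equality in (5), the two pieces have the same slope at $p_0$. So $H$ is convex and strictly decreasing. The definition of $M$ gives $\bar F(r)\le H(r)\le M/r$. Since $H$ is convex and $g$ is concave, the positive chord slopes

$$A(a,b)=\frac{H(a)-H(b)}{b-a},\qquad B(a,b)=\frac{g(b)-g(a)}{b-a}\qquad(a<b)$$

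are nonincreasing in each argument.

Fix $\lambda$, and let $w$ and $t=q+w$ be the equilibrium values at price $q$, so that $g(w)=\lambda\bar F(t)$. The intervals $[w,v-q]$ and $[t,v]$ have the same length. Hence, for $q\ge p_0$,

$$\frac{R_\infty(q)}{R(\lambda,q)}=1+\frac{g(v-q)-g(w)}{\lambda\bar F(t)}=1+\frac{B(w,v-q)}{\lambda A(t,v)}. \tag{6}$$

The intervals $[q,t]$ and $[0,w]$ also have the same length, and $\bar F(t)\le H(t)$. Hence, for every $q\in(0,v)$,

$$\frac{\lambda\,qH(q)}{R(\lambda,q)}=1+\frac{\lambda\bigl(H(q)-\bar F(t)\bigr)}{g(w)}\ge1+\frac{\lambda A(q,t)}{B(0,w)}, \tag{7}$$

with equality when $q\ge p_0$.

As $q$ rises, $t$ rises, while $w$ and $v-q$ fall (§3.2.1). Both $A$-terms are therefore nonincreasing in $q$, and both $B$-terms are nondecreasing. So the right side of (6) is nondecreasing in $q$, and the right side of (7) is nonincreasing. Both relations are equalities at $q=p$, and so

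$$\frac{R_\infty(p)}{R(\lambda,p)}\le\frac{R_\infty(q)}{R(\lambda,q)}\le\frac{R_\infty(p_\infty)}{R(\lambda,q)}\qquad\text{for } q\ge p,$$

$$\frac{R_0(p)}{R(\lambda,p)}\le\frac{qH(q)}{R(\lambda,q)}\le\frac{M}{R(\lambda,q)}\qquad\text{for } q\le p.$$

These are the two claims. ∎

Taking the infimum over $q$ and $\lambda$, and using Lemma 1 for the reverse inequality, we obtain

$$J(p)=\min\{Z(p),I(p)\}\qquad\text{for } p\in[p_0,v). \tag{8}$$

On $[p_0,p_\infty]$, the continuous function $Z-I$ is strictly decreasing. It is nonnegative at $p_0$, where $Z=1$, and nonpositive at $p_\infty$, where $I=1$. It therefore has exactly one zero $\bar p$ in this interval, and (8) gives $J(\bar p)=Z(\bar p)=I(\bar p)$.

Every other price does worse, by Lemma 1. If $p<\bar p$, then $J(p)\le I(p)<I(\bar p)$. If $p>\bar p$, then $J(p)\le Z(p)<Z(\bar p)$. Writing out the equation $Z(p)=I(p)$ completes the proof of the main theorem.

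**Theorem 1 (Haviv and Randhawa 2014).** *Under Assumption 1, the equation*

$$\left(1+\frac{h}{\mu(v-p)}\right)\bar F(p)=\frac{p_0\bar F(p_0)}{v+2h/\mu-2\sqrt{(h/\mu)(v+h/\mu)}} \tag{9}$$

*has exactly one solution $\bar p$ in $[p_0,p_\infty]$, and*

$$\max_{p\in[0,v]}\ \inf_{\lambda>0}\frac{R(\lambda,p)}{R^*(\lambda)}=I(\bar p).$$

*The maximum is attained at $\bar p$ and at no other price.*

**4.1.2. Delay-Insensitive Customers.** Haviv and Randhawa also apply the theorem at $h=0$. There (1) no longer enforces the capacity limit, and the joining rate is understood as its limit for $h\downarrow0$, namely $\gamma=\min\{\lambda\bar F(p),\mu\}$. Accordingly, $p_\infty=v$ and $I(p)=p/v$.

Since $R^*(\lambda)\le\min\{\lambda M,\mu v\}$, we have

$$R(\lambda,p)=\min\{\lambda M\,Z(p),\ \mu v\,I(p)\}\ge\min\{Z(p),I(p)\}\,R^*(\lambda).$$

The bound $J\le\min\{Z,I\}$ follows as in §3.2.2, except that for $I$ we let $\lambda\to\infty$ and then $q\uparrow v$. Thus (8) holds, and the two paragraphs following it prove Theorem 1 for $h=0$ as well.

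### 4.2. Bounded Potential Arrival Rate

Suppose that the firm knows that $\lambda<\Lambda<\infty$. Haviv and Randhawa observe that the worst case again lies at an end of the range. Our argument recovers this for prices $p\ge p_0$, with $R(\Lambda,\cdot)$ in place of $R_\infty$. The appendix gives the details.

**Proposition 2.** *Under Assumption 1, for $h>0$ and $p\in[p_0,v)$,*

$$\inf_{0<\lambda<\Lambda}\frac{R(\lambda,p)}{R^*(\lambda)}=\min\left\{Z(p),\ \frac{R(\Lambda,p)}{R^*(\Lambda)}\right\}.$$

## 5. Discussion

### 5.1. The Role of the Hazard Rate

Part 2 of Assumption 1 was used only to show that $p_0$ is unique and that $Z$ decreases beyond it. It enters neither the proof of Proposition 1 nor the bound $J\le\min\{Z,I\}$. Formula (8) therefore holds without the hazard rate condition, provided $p_0$ is a maximizer of $p\bar F(p)$ beyond which $f$ is nonincreasing. That condition serves only to identify the best price as the crossing point of $Z$ and $I$.

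### 5.2. Other Congestion Functions

Haviv and Randhawa suggest general congestion functions as a direction for further work. Replace $hW$ by any continuous, convex, strictly increasing waiting cost on $[0,\mu)$ that vanishes at $0$ and tends to infinity at $\mu$. One example is the total waiting cost at several exponential single-server stations in series.

The inverse $g$ of such a cost has all the properties used in §3.2.1, in (4), and in Proposition 1. Only the shape of $R_\infty$ needs to be checked. The function $p\,g(v-p)$ is strictly log-concave on $(0,v)$ and vanishes at both ends, so it increases strictly up to a unique maximizer $p_\infty$. It also equals $p(v-p)B(0,v-p)$, which is strictly increasing on $[0,v/2]$. Hence $p_\infty\ge v/2\ge p_0$.

Under Assumption 1, Theorem 1 therefore holds for these costs, with $I=R_\infty/R_\infty(p_\infty)$ and with the equation $Z(p)=I(p)$ in place of (9).

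## 6. Conclusion

The Haviv–Randhawa theorem can be proved without solving or tracking the informed firm's problem. A price increase moves the equilibrium toward a flatter part of the convex demand curve and a steeper part of the concave curve $g$. Relations (6) and (7) turn this observation into the two bounds that determine the guarantee. We have not treated their explicit lower bound for bounded arrival rates or their result on social welfare (their Theorems 2 and 3). It would be interesting to know whether the welfare result has a similar proof.

## Appendix. Proof of Proposition 2

Fix $\lambda<\Lambda$. At a price $q\in(0,v)$, let $(\gamma,w,t)$ and $(\gamma',w',t')$ be the equilibria for $\lambda$ and $\Lambda$, respectively. By (3), $t'-t=w'-w>0$, and hence $\gamma\le\gamma'\le(\Lambda/\lambda)\gamma$. It follows that

$$\frac{R(\lambda,p)}{R^*(\lambda)}\le\frac{\Lambda}{\lambda}\cdot\frac{R(\Lambda,p)}{R^*(\Lambda)}.$$

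Letting $\lambda\uparrow\Lambda$ here, and $\lambda\to0$ as in §3.2.2, shows that the infimum is at most the stated minimum.

For the reverse inequality, let $q\ge p_0$ and put $\kappa=A(t,t')/B(w,w')$. By (3), $\gamma/\lambda-\gamma'/\Lambda=\kappa(\gamma'-\gamma)$, so

$$\frac{R(\Lambda,q)}{R(\lambda,q)}=\frac{\kappa+1/\lambda}{\kappa+1/\Lambda}.$$

As $q$ rises, $t$ and $t'$ rise while $w$ and $w'$ fall, so $\kappa$ is nonincreasing in $q$. Since $1/\lambda>1/\Lambda$, the displayed ratio is nondecreasing in $q$. For $q\ge p$ this gives

$$\frac{R(\lambda,p)}{R(\lambda,q)}\ge\frac{R(\Lambda,p)}{R(\Lambda,q)}\ge\frac{R(\Lambda,p)}{R^*(\Lambda)}.$$

For $q\le p$, Proposition 1 gives the lower bound $Z(p)$. Taking the infimum over $q$ and $\lambda$ finishes the proof. ∎
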